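# A Sharp Threshold for Scalable Causal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal domain adaptation predicts a target variable from features that separate it from the context. Javidian, Pandey and Jamshidi find the best such set by searching the Markov blanket of the target, which is efficient when the blanket is small. We ask when this task is tractable, by any method, in a typical sparse system with unmeasured variables. Consider a random causal graph of mean degree $c$, in which each variable is hidden with probability $q$ and each mechanism shifts with probability $\sigma$. We determine an exact threshold $\sigma^*(c,q)$. For $\sigma>\sigma^*$, a best separating set can be found in polynomial time without knowing the graph, even when Markov blankets have linear size. For $0<\sigma<\sigma^*$, unless NP = RP, no efficient algorithm can guarantee a separating set that explains 1% of the target's variance when another explains 99%. This holds even if the graph and a faithful linear Gaussian model are given. Thus the hard shifts are the sparser ones.

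## 1 Introduction

A predictor trained in one domain can fail in another because some causal mechanisms have changed. Graph pruning methods [1, 2, 3] represent the domain by a context variable $C$ and predict the target $T$ from a *separating set*, that is, a set $S$ with $T\perp C\mid S$. With unmeasured confounders, useful features can exclude one another.

**Example 1 (Incompatible measurements).** Let $T$ have hidden causes $h_1,h_2$, measured by $R_1,R_2$. A variable $Z$ changes across domains, affects $R_2$, and shares a hidden cause $g$ with $R_1$:
$$T\leftarrow h_1\to R_1\leftarrow g\to Z\to R_2\leftarrow h_2\to T,\qquad C\to Z .$$
Both $\{R_1\}$ and $\{R_2,Z\}$ are separating. No separating set contains both measurements: conditioning on $Z$ opens the path through $R_1$, and omitting $Z$ leaves open the path through $R_2$.

The SCTL algorithm of [1] resolves such conflicts by testing every subset of the Markov blanket $\mathbf{Mb}(T)$. Its authors argue that it scales because benchmark networks have small blankets. But hiding variables enlarges blankets, and a large blanket need not imply a hard problem. We therefore ask: *for which amounts of hiding and shift can the best separating set be found efficiently?* Our contributions, for sparse random graphs, are as follows.

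- We find the exact threshold at which the number of features relevant to a best separating set jumps from $O(\log n)$ to $\Omega(n)$ (Theorem 1).
- We prove that it is also a computational threshold, between polynomial time and NP-hardness of approximation (Theorem 2).
- We find the threshold at which SCTL becomes exponential, and show that it leaves part of the tractable region uncovered (Theorem 3).

## 2 Related Work

**Invariant Feature Sets.** Subset search for invariant predictors appears in [2, 3], and [1] restricts it to the Markov blanket. Without hidden variables, the stable blanket of Pfister et al. [4] is a canonical choice. Xiang [5] extends it to hidden variables through *stable frontiers*, which need not be unique; see also [6]. The cores defined below play the same role, and we claim no novelty for that notion. These works give graphical characterizations. Our subject is the typical size of these sets and the cost of choosing among them.

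**Computational Complexity.** (1) Gu et al. [7] prove that deciding whether a nontrivial invariant linear predictor exists is NP-hard in the worst case. This is the closest hardness result we know. In our lower bound the graph is random and known, the distribution is faithful, and finding *some* separating set is easy. (2) The number of tests needed to learn a causal graph is studied in [8, 9, 10, 11], with [9] treating random graphs. In our model, learning the graph up to Markov equivalence is polynomial on both sides of the threshold.

**Random Graphs.** We use the random DAG of Barak and Erdős [12] and borrow three techniques: multitype branching processes [13], playing local sparsity against a linear surplus of edges [14], and joining pieces of a large subgraph with reserved randomness [15]. The model for our dichotomy is the threshold of Weitz and Sly for the hard-core model [16].

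## 3 Theory

Graphical definitions are in Appendix A, and all proofs are in Appendix B. "Whp" means with probability tending to one as $n\to\infty$. Implicit constants may depend on $c,q,\sigma$.

### 3.1 Problem: The Best Separating Set

Let $O$ be the set of observed system variables. For $T\in O$ and $S\subseteq O\setminus\{T\}$, let $\operatorname{err}(S)=\mathbb E\,(T-\mathbb E[T\mid S])^2$ be the prediction error in the source domains.

**Task 1.** Given $T$, return a separating set of minimum error, or report that none exists.

The *core* of an inclusion-maximal separating set $S$ is
$$\{x\in S:\ x\not\perp T\mid (S\cup\{C\})\setminus\{x\}\}.$$
If a separating set exists, some core solves Task 1 (Lemma 1). Let $\mathbf{Co}(T)$ be the union of all cores.

### 3.2 Assumptions

**Assumption 1 (Random system).** Fix $c>0$ and $q,\sigma\in(0,1)$. The DAG $D$ has $n$ vertices with independent uniform *heights* in $[0,c]$. Each pair is joined independently with probability $c/n$, by an edge from the higher vertex to the lower. Each vertex is *hidden* with probability $q$ and *shifted* with probability $\sigma$, all independently. The DAG $D^+$ adds an edge from $C$ to each shifted vertex. The acyclic directed mixed graph (ADMG) $G$ is the latent projection of $D^+$ onto $O\cup\{C\}$.

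**Assumption 2 (Data).** The distribution of $O\cup\{C\}$ is Markov and faithful to $G$, with finite variances. As in the analysis of SCTL, conditional independence (CI) tests and error evaluations are exact. Each has unit cost.

### 3.3 Theoretical Results

Define $a$ and $P$ by
$$a(t)=\frac{(1-q)e^t}{q+(1-q)e^t},\qquad P''+q\,(a-q)\,P=0,\quad P(0)=1,\quad P'(0)=-q. \tag{1}$$
Let $c^*=c^*(q)$ be the first positive zero of $P$. It exists by Sturm comparison, since $q(a(t)-q)\to q(1-q)>0$. The threshold is
$$\sigma^*(c,q)=\frac{e^{-qc^*}-e^{-qc}}{1-e^{-qc}} .$$
It is positive exactly when $c>c^*$.

**Theorem 1.**

(a) If $\sigma>\sigma^*$, then whp $|\mathbf{Co}(T)|=O(\log n)$ for all targets $T$.

(b) If $\sigma<\sigma^*$, then whp $\Omega(n)$ targets have a core of size $\Omega(n)$.

For the lower bound, an algorithm receives $D^+$, $O$, $T$ and the rational parameters of a faithful linear Gaussian model on $D^+$. Say that it *succeeds on a graph* if the following holds for every target and every such model on that graph. Whenever some separating set has error at most $0.01\operatorname{Var}T$, the algorithm returns, with probability at least $1/2$, a separating set with error at most $0.99\operatorname{Var}T$.

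**Theorem 2.**

(a) If $\sigma>\sigma^*$, then whp Algorithm 1 solves Task 1 in polynomial time, for every target and every distribution satisfying Assumption 2. Each of its tests and error evaluations involves $O(\log n)$ variables.

(b) Let $c,q,\sigma$ be rational, with $\sigma<\sigma^*$. Unless NP = RP, no randomized polynomial-time algorithm succeeds on the random graph with probability bounded away from zero.

**Theorem 3.**

(a) If $c<c^*$, then whp all targets have Markov blankets of size $O(\log n)$, so SCTL uses polynomially many tests.

(b) If $c>c^*$, then whp there are $\Omega(n)$ targets that have a separating set and satisfy $C\in\mathbf{Mb}(T)$ and $|\mathbf{Mb}(T)|=\Omega(n)$. On each of them, SCTL performs $2^{\Omega(n)}$ tests.

There are thus three phases. The sizes below are maxima over targets.

| Phase | Markov blanket | Union of cores | SCTL | Task 1 |
|---|---|---|---|---|
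| $c<c^*$ | $O(\log n)$ | $O(\log n)$ | polynomial | polynomial |
| $c>c^*,\ \sigma>\sigma^*$ | $\Theta(n)$ | $O(\log n)$ | exponential | polynomial |
| $c>c^*,\ \sigma<\sigma^*$ | $\Theta(n)$ | $\Theta(n)$ | exponential | hard to approximate |

## 4 Core Search

For an ADMG $M$ on $O\cup\{C\}$, put $A_M(S)=\mathbf{an}_M(S\cup\{T,C\})$. Let $B_M(S)$ be the set of vertices joined to $T$ by a collider path inside $A_M(S)$.

**Algorithm 1.**

**Step 1. Learn an equivalent graph.**

1. For $v\in O$, find $N(v)=\{u\in O\setminus\{v\}:u\not\perp v\mid C\}$. Put $N(C)=\emptyset$.
2. For each pair $u,v\in O\cup\{C\}$, test $u\perp v\mid Z$ for all $Z\subseteq (N(u)\cup N(v)\cup\{C\})\setminus\{u,v\}$.
3. From the resulting adjacencies and separating sets, construct an ADMG $M$ Markov equivalent to $G$, as in [18].

**Step 2. Grow the cores.**

4. If $C\in B_M(\emptyset)$, report that no separating set exists. Otherwise start a list with $B_M(\emptyset)$.
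5. For each listed $B$ and each $v\in O\setminus\{T\}$, append $B_M(B\cup\{v\})$ if it is new and does not contain $C$.
6. When the list stops growing, return a listed set of minimum error.

**Remark 1.** A shifted variable cannot be a collider on a path from $T$ within a core. More shift therefore cuts these paths shorter, although it removes nothing from the Markov blanket. Since $\sigma^*<e^{-qc^*}$, a shift probability of at least $e^{-qc^*}$ makes Task 1 polynomial for every fixed mean degree.

**Remark 2.** In Theorem 2 the graph is typical, while the target and the distribution are worst-case. Part (b) makes no claim about random coefficients. It also needs $\sigma>0$, because without any shift $\mathbf{Mb}(T)$ solves the task.

## 5 Numerical Values

The following rounded values come from integrating (1) numerically. No proof uses them.

| $q$ | 0.1 | 0.2 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
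| $c^*(q)$ | 4.24 | 2.90 | 1.87 | 1.72 | 1.89 |
| $\sigma^*(4,q)$ | negative | 0.20 | 0.30 | 0.26 | 0.16 |

For example, take mean degree four and hide a fifth of the variables. Then SCTL is exponential at every positive shift rate, while Task 1 is polynomial once more than about 20% of the mechanisms shift.

## Conclusion

On sparse random causal graphs, one explicit threshold separates polynomial-time selection of the best invariant features from hardness of approximation. Small Markov blankets are sufficient for tractability but are not necessary. We have not treated the critical case $\sigma=\sigma^*$ or finite samples.

## References

[1] M. A. Javidian, O. Pandey, P. Jamshidi. Scalable causal domain adaptation. arXiv:2103.00139, 2021.

[2] S. Magliacane et al. Domain adaptation by using causal inference to predict invariant conditional distributions. NeurIPS, 2018.

[3] M. Rojas-Carulla, B. Schölkopf, R. Turner, J. Peters. Invariant models for causal transfer learning. JMLR, 2018.

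[4] N. Pfister et al. Stabilizing variable selection and regression. Ann. Appl. Stat., 2021.

[5] H. Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.

[6] L. Kühne, F. Schur, J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

[7] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

[8] T. Claassen, J. Mooij, T. Heskes. Learning sparse causal models is not NP-hard. UAI, 2013.

[9] W. Chen, M. Drton, A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597, 2021.

[10] S. Akbari, E. Mokhtarian, A. Ghassami, N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. NeurIPS, 2021.

[11] M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

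[12] A. Barak, P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. SIAM J. Algebraic Discrete Methods, 1984.

[13] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. Random Structures & Algorithms, 2007.

[14] M. Krivelevich. Finding and using expanders in locally sparse graphs. SIAM J. Discrete Math., 2018.

[15] N. Fountoulakis, D. Kühn, D. Osthus. The order of the largest complete minor in a random graph. Random Structures & Algorithms, 2008.

[16] D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006. A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.

[17] T. Richardson. Markov properties for acyclic directed mixed graphs. Scand. J. Stat., 2003.

[18] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. Artificial Intelligence, 2008.

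[19] R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2. Cambridge, 2024.

[20] C. Tovey. A simplified NP-complete satisfiability problem. Discrete Appl. Math., 1984.

[21] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

## A Basic Definitions and Concepts

Every vertex is its own ancestor and descendant. Without a subscript, $\mathbf{an}$, $\mathbf{de}$ and $\mathbf{pa}$ refer to $D$. Cycles, distances and trees refer to its undirected skeleton.

**Mixed graphs.** A *collider path* is a path whose interior vertices are all colliders. We use two known results.

- **Augmentation** [17, Theorem 1]. In an ADMG $M$, put $A=\mathbf{an}_M(U\cup U'\cup Z)$, and join two vertices of $A$ when there is a collider path between them inside $A$. Then $Z$ $m$-separates $U$ from $U'$ if and only if it separates them in this undirected graph.
- **Orientation** [18, Theorem 2]. Suppose we know which pairs of observed variables can be separated, with a separating set for each. Apply the FCI orientation rules, turn the remaining partially directed edges into directed edges, and orient the circle component acyclically without unshielded colliders. The result is a Markov equivalent ancestral graph. Without selection bias it is an ADMG, and only the polynomial-time rules R0–R4 affect it.

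**Cones.** The set $\operatorname{cone}(v)$ consists of $v$ and all vertices with a directed path to $v$ on which every vertex other than $v$ is hidden. For a set, take the union. A vertex is *clean* if its cone contains no shifted vertex. The set $W$ of clean vertices is closed under taking hidden parents. By the definition of latent projection, for distinct $x,y\in O$:

- $x\leftrightarrow y$ in $G$ if and only if their cones meet;
- $y\to x$ in $G$ if and only if $y\in\mathbf{pa}(\operatorname{cone}(x))$;
- $C\to x$ in $G$ if and only if $x\notin W$.

A *district* is a component under bidirected edges. In the subgraph of $G$ on $A_G(S)$, let $\Delta(S)$ be the union of the districts of $T$ and its children. Following collider paths from $T$ gives
$$B_G(S)=\big(\Delta(S)\cup\mathbf{pa}_G(\Delta(S))\big)\setminus\{T\},\qquad C\notin B_G(S)\iff\Delta(S)\subseteq W. \tag{2}$$

For $X\subseteq O$, let $\Gamma(X)$ be the undirected graph on $\operatorname{cone}(X)$ formed by the edges of $D$ with a hidden tail. Write $\Gamma=\Gamma(O)$, and call its vertices *active*. Thus a vertex is active if it is observed or has an active child. Let $R(T)$ be the union of the components of $\Gamma$ that contain $T$ or a child of $T$ in $D$.

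**Random graphs.** We use the following standard facts about $G(n,c/n)$.

- **(F1)** The marked graph converges locally in probability to the *Poisson tree* [19, Chapter 2]. In this tree, the heights of the new neighbours of each vertex form a unit-rate Poisson process on $[0,c]$, and marks are independent. If a property is almost surely determined by a finite neighbourhood of the root, the fraction of vertices having it converges in probability to its probability in the tree.
- **(F2)** For each $\eta>0$ there is $\alpha>0$ such that whp every set $U$ of at most $\alpha n$ vertices spans at most $(1+\eta)|U|$ edges [14].
- **(F3)** For each $\delta>0$ there is $\beta>0$ such that whp every set of at most $\beta n$ vertices touches at most $\delta n/2$ edges. For fixed $\ell$, whp only $o(n)$ vertices lie within distance $\ell$ of a cycle of length at most $\ell$.
- **(F4)** Whp, for all $m$, every connected set of $m$ vertices has $O(m+\log n)$ neighbours.

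For (F4), the expected number of $m$-vertex subtrees is at most $n(ec)^m$, and each has at least $k$ outside neighbours with probability at most $e^{(e-1)cm-k}$.

In the Poisson tree, every vertex almost surely has finitely many ancestors and descendants, since the expected number of directed paths from or to the root is finite. The facts above and the lemmas below also allow $\sigma=0$ and edge probability $(c+o(1))/n$, with the same proofs.

## B Proofs of Theoretical Results

### B.1 Cores and the Clean Subgraph

**Lemma 1.** Let $M$ be an ADMG Markov equivalent to $G$. Step 2 solves Task 1. It lists every core, and every listed set is separating and contained in $\mathbf{Co}(T)$.

*Proof.* The map $B_M$ is monotone. By augmentation, if $S$ is separating, then $C\notin B_M(S)$. Conversely, if $C\notin B_M(S)$, then both $B_M(S)$ and $A_M(S)\setminus\{T,C\}$ are separating. This justifies line 4 and shows that listed sets are separating.

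Let $S^*$ be a maximal separating set. The preceding paragraph gives $A_M(S^*)=S^*\cup\{T,C\}$. By augmentation, $B^*=B_M(S^*)$ is its core, and $T\perp S^*\setminus B^*\mid B^*$. Hence
$$\operatorname{err}(B^*)=\operatorname{err}(S^*)\le\operatorname{err}(S)\quad\text{for all }S\subseteq S^*,$$
so some core is optimal. If $C\notin B_M(S)$, extending $A_M(S)\setminus\{T,C\}$ to a maximal separating set shows that $B_M(S)$ lies in a core.

It remains to show that $B^*$ is listed. The initial set is contained in $B^*$. Suppose that $B\subsetneq B^*$ is listed. Take a collider path inside $A_M(S^*)$ from $T$ to $B^*\setminus B$, and let $v$ be its first vertex outside $B\cup\{T\}$. Initial segments of collider paths are collider paths, so
$$B\cup\{v\}\subseteq B_M(B\cup\{v\})\subseteq B^*.$$
Thus a larger subset of $B^*$ is listed, and induction finishes the proof. ∎

**Lemma 2.** For large $n$, conditionally on the heights, $|\mathbf{de}(\mathbf{an}(v))|$ is stochastically dominated by a geometric variable of mean $e^{4c}$.

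*Proof.* Scan upwards from $v$ to find its ancestors. Then scan the other vertices downwards to find the descendants of these ancestors. No pair is examined twice. If $k$ vertices have been found, the next one joins with probability at most $1-(1-c/n)^k$. This is the probability that a rate-one Yule process with $k$ individuals has a birth within time $-\log(1-c/n)\le2c/n$. The two scans are therefore dominated by a Yule process run for time $4c$. ∎

Put
$$c_\sigma=-\frac1q\log\big(\sigma+(1-\sigma)e^{-qc}\big).$$
Then $c_\sigma-c^*$ has the same sign as $\sigma^*-\sigma$.

**Lemma 3.** We have $|W|/n\to c_\sigma/c$ in probability. Conditionally on the heights and on $W$, the edges and hidden marks inside $W$ are independent, with their original probabilities.

Only the order of the heights affects the graph. So $D[W]$, with its hidden marks, follows the model of Assumption 1 with mean degree $c_\sigma+o(1)$.

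*Proof.* By induction along the order, $W=W_0$ if and only if both of the following hold:

- every vertex of $W_0$ is unshifted and has no hidden parent outside $W_0$;
- every other vertex is shifted or has a hidden parent outside $W_0$.

Neither condition involves an edge or a hidden mark inside $W_0$. This proves the second claim.

In the Poisson tree, the probability $m(t)$ that a vertex at height $t$ is not clean satisfies
$$1-m(t)=(1-\sigma)\exp\Big(-q\int_t^c m\Big).$$
The unique solution has $\exp(q\int_t^c m)=1-\sigma+\sigma e^{q(c-t)}$. Therefore $\int_0^c(1-m)=c_\sigma$, and (F1) gives the first claim. ∎

### B.2 The Branching Process

In the Poisson tree, a vertex is inactive exactly when it is hidden and has no active child. The probability that a vertex at height $t$ is active thus solves $1-a(t)=q\exp(-\int_0^t a)$. This is the function $a$ in (1).

The *batch* of a vertex $h$ consists of $h$ and the unseen vertices reachable from it by directed paths with unseen, hidden interiors. The *offspring* of $h$ are the remaining unseen hidden parents of the active vertices in its batch. Offspring are always active.

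Suppose that $h$ is active and has height $t$. The other batch vertices have intensity $e^{q(t-s)}$ at height $s<t$, as is seen by summing over the number of interior vertices. Each is active with probability $a(s)$. The expected sum of a function $f$ over the offspring heights is therefore
$$(\mathcal Kf)(t)=F(t)+\int_0^t e^{q(t-s)}a(s)F(s)\,ds,\qquad F(s)=q\int_s^c f .$$

For $\lambda\ge1$, consider the system
$$P_\lambda'=-\frac q\lambda(P_\lambda+Q_\lambda),\qquad Q_\lambda'=aP_\lambda+qQ_\lambda,\qquad P_\lambda(0)=1,\quad Q_\lambda(0)=0 .$$
It gives $Q_\lambda(t)=\int_0^te^{q(t-s)}a(s)P_\lambda(s)\,ds$. Differentiating the first equation shows that $P_1$ is the function $P$ in (1).

**Lemma 4.** If $c<c^*$, then whp $|R(T)|=O(\log n)$ for all $T\in O$.

*Proof.* The function $f=P_1+Q_1$ is positive on $[0,c]$, and its associated $F$ is $P-P(c)$. Hence
$$\mathcal Kf\le f-P(c),\qquad P(c)>0. \tag{3}$$

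Condition on the heights and hidden marks. We may assume that their empirical distribution converges to its limit. Start a queue with $T$. In each step, remove a vertex $h$ and reveal its batch, together with all edges leaving hidden batch vertices. Then reveal its offspring and add them to the queue. A vertex is *seen* once it has been in a batch or in the queue.

Inductively, we know which seen vertices are active. Queued vertices are active, and the status of a batch vertex is determined by its mark and its children. When the queue empties, the seen vertices include the children of $T$ and all $\Gamma$-neighbours of seen active vertices. They therefore include $R(T)$.

At the start of a step, all pairs among $h$ and the unseen vertices are unexamined. By Lemma 2 and the binomial law of the number of parents, the number of new vertices has a uniformly bounded exponential moment.

Suppose that at most $\sqrt n$ vertices have been seen. With probability $1-o(1)$, the step finds no cycle among $h$ and the new vertices, and no edge between a new vertex and an old vertex other than $h$. Poisson approximation then shows that the step converges in law to the step in the Poisson tree, uniformly over histories and over the height $t_h$. The exponential moment gives uniform integrability. So the expected sum of $f$ over the offspring is $\mathcal Kf(t_h)+o(1)$.

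Let $Y$ be the sum of $f$ over the queue plus $\gamma$ times the number of seen vertices. By (3), for small $\gamma>0$ and large $n$, each step changes $Y$ by at most $-P(c)/2$ in expectation. The increments have uniformly bounded exponential moments. Hence, for some fixed $\theta>0$, $e^{\theta Y}$ is a supermartingale until the queue empties or $\sqrt n$ vertices are seen. Optional stopping gives
$$\Pr(|R(T)|\ge m)=O(e^{-\theta\gamma m})\qquad(m\le\sqrt n).$$
Take $m$ to be a large multiple of $\log n$, and sum over $T$. ∎

The *excess* of a graph is its number of edges minus its number of vertices.

**Lemma 5.** If $c>c^*$, there is $\delta>0$ such that whp $\Gamma$ has a subgraph of excess at least $\delta n$.

*Proof.* The zero of $P$ at $c^*$ is simple. So for some $\lambda>1$, the first zero $b$ of $P_\lambda$ is less than $c$. Put $f=(P_\lambda+Q_\lambda)/\lambda$ on $[0,b]$, and $f=0$ above $b$. On $[0,b]$, the function $f$ is bounded away from zero, $F=P_\lambda$, and $\mathcal Kf=\lambda f$.

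Discard offspring above height $b$. Then $\lambda^{-j}$ times the sum of $f$ over generation $j$ is a martingale. Offspring numbers have bounded second moments, so its increments have variance $O(\lambda^{-j})$. The martingale is bounded in $L^2$, and the process survives with positive probability.

Consequently, with some probability $\delta_0>0$, the root of the Poisson tree is observed and has three hidden parents that start surviving processes. It then has three infinite branches in $\Gamma$.

Let $\Gamma_r$ be the result of $r$ rounds of deleting all vertices of degree at most one from $\Gamma$. By (F1), for each fixed $r$, whp at least $\delta_0n/2$ vertices have degree at least three in $\Gamma_r$. Different rounds delete disjoint sets. So for some $r\le\lceil8/\delta_0\rceil$, at most $\delta_0n/8$ vertices of $\Gamma_r$ have degree at most one. The excess of this $\Gamma_r$ is
$$\tfrac12\sum_v(\deg v-2)\ge\delta_0n/4-\delta_0n/8. \qquad ∎$$

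### B.3 A Large Clean District

A large clean component does not yet give a separating set. Conditioning on it also opens colliders among its ancestors, as $R_2$ opens $Z$ in Example 1. The next lemma avoids all such conflicts, up to the threshold.

**Lemma 6.** Suppose that $c_\sigma>c^*$. There are constants $L,\varepsilon>0$ and a polynomial-time algorithm that whp finds $X\subseteq O\cap W$ such that:

1. $|X|\ge\varepsilon n$, and $|\mathbf{de}(\mathbf{an}(x))|\le L$ for every $x\in X$;
2. $\Gamma(X)$ is connected, and $\mathbf{an}(X)$ induces a tree;
3. $X$ is a district of the subgraph of $G$ on $\mathbf{an}_G(X)$, and no member of $X$ has a child in that subgraph.

*Proof.* Property 2 implies property 3. Indeed, suppose that an observed $y$ is a proper ancestor of some $x\in X$, and that $\operatorname{cone}(y)$ meets $\operatorname{cone}(X)$. Then $\mathbf{an}(X)$ contains a $\Gamma$-path from $y$ to $x$. It also contains a directed path from $y$ to $x$, whose first edge is not in $\Gamma$. A tree cannot contain both.

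*Constants.* By Lemmas 3 and 5, whp $\Gamma(O\cap W)$ has a subgraph $\Gamma'$ of excess at least $\delta n$. Take $\beta$ from (F3). By (F1), we can choose $L$ so that whp at most $\beta n/4$ vertices have a descendant $x$ with $|\mathbf{de}(\mathbf{an}(x))|>L$. Choose $0<\eta<\delta/2$ with $4\eta L^4\le\beta/2$, and take $\alpha$ from (F2). Put $\ell=\max(L,\lceil1/\eta\rceil)$ and $\varepsilon=\alpha/(2L^2)$.

Call $x\in O\cap W$ *tame* if $|\mathbf{de}(\mathbf{an}(x))|\le L$ and $x$ is farther than $\ell$ from every cycle of length at most $\ell$. The ancestors of a tame vertex induce a tree. Whp, the other members of $O\cap W$ have at most $\beta n/2$ ancestors in total.

*Algorithm.* Put all tame vertices in a pool. Start a round with a single pool vertex as $X$. Let $\partial X$ be the set of pool vertices outside $X$ whose cones meet $\operatorname{cone}(X)$. Add a vertex $y\in\partial X$ to $X$ whenever $\mathbf{an}(X\cup\{y\})$ induces a tree. Stop if $|X|\ge\varepsilon n$. If the round gets stuck first, remove $X\cup\partial X$ from the pool and start another round.

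*A stuck round has a small boundary.* Tameness gives $|\partial X|\le L|X|$. It also lets us choose $Y\subseteq\partial X$ with pairwise disjoint ancestor sets and $|Y|\ge|\partial X|/L$. The connected set $U=\mathbf{an}(X\cup Y)$ satisfies
$$|U|\le2L^2|X|\le\alpha n.$$

Adding $\mathbf{an}(y)$ to $\mathbf{an}(X)$ creates a cycle, so it adds more edges than vertices. These additions are disjoint for different $y\in Y$. Thus $U$ spans at least $|U|-1+|Y|$ edges. If $Y\ne\emptyset$, then $U$ contains a cycle and a tame vertex, so $|U|>\ell\ge1/\eta$. Now (F2) gives $|Y|\le1+\eta|U|\le2\eta|U|$. In all cases,
$$|\partial X|\le4\eta L^3|X| .$$

*Some round succeeds.* Suppose that the pool is exhausted. The boundaries of all rounds have at most $4\eta L^4n\le\beta n/2$ ancestors in total. Delete these from $\Gamma'$, together with the ancestors of the members of $O\cap W$ that are not tame. By (F3), the remaining graph has excess at least $\delta n/2$.

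Each remaining vertex lies in $\operatorname{cone}(X)$ for some round. These sets are disjoint, because boundaries were removed from the pool. They are closed under hidden parents, so no edge of $\Gamma$ joins two of them. Each has at most $\alpha n$ vertices. By (F2), the excess is at most $\eta n<\delta n/2$, a contradiction. ∎

### B.4 The Size Bounds and the Algorithm

*Proof of Theorem 1.* (a) If $T\notin W$, then by (2) there is no separating set. Otherwise, let $R_W(T)$ be the set $R(T)$ computed in $D[W]$. For separating $S$, (2) gives $\Delta(S)\subseteq W$, and hence $\operatorname{cone}(\Delta(S))\subseteq R_W(T)$. Therefore
$$\mathbf{Co}(T)\subseteq R_W(T)\cup\mathbf{pa}(R_W(T)).$$
The set $R_W(T)$ is connected in $D$. By Lemmas 3 and 4, whp it has size $O(\log n)$ for all $T$. Apply (F4).

(b) Take $X$ from Lemma 6 and any $T\in X$. Property 3 gives $\Delta(X\setminus\{T\})=X\subseteq W$. By (2), $B_G(X\setminus\{T\})$ contains $X\setminus\{T\}$ and avoids $C$. As shown in Lemma 1, it lies in a core. ∎

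*Proof of Theorem 2(a).* The set $N(v)$ contains the proper ancestors of $v$ in $O$, and it is contained in $\mathbf{de}(\mathbf{an}(v))$. By Lemma 2, whp all these sets have size $O(\log n)$. By augmentation, any separable pair $u,v$ is separated by $\mathbf{an}_G(\{u,v\})\setminus\{u,v\}$, which line 2 tests. So Step 1 is correct and polynomial. By Lemma 1 and Theorem 1(a), Step 2 is correct and lists at most $2^{|\mathbf{Co}(T)|}=n^{O(1)}$ sets, each of size $O(\log n)$. ∎

*Proof of Theorem 3.* (a) By (2) with $S=O\setminus\{T\}$, we have $\mathbf{Mb}(T)\subseteq R(T)\cup\mathbf{pa}(R(T))\cup\{C\}$. Apply Lemma 4 and (F4).

(b) Ignore the shift marks, and take $X$ from Lemma 6 with $\sigma=0$. Every $T\in X$ has $X\setminus\{T\}\subseteq\mathbf{Mb}(T)$. Now reveal the shift marks. Whp some member of $X$ is shifted, so $C\in\mathbf{Mb}(T)$ for all $T\in X$. In this case SCTL enumerates the subsets of the blanket.

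At least $|X|/L$ members of $X$ have pairwise disjoint ancestor sets. Each independently has no shifted ancestor with probability at least $(1-\sigma)^L$, and then the empty set is separating. Whp there are $\Omega(n)$ such targets. ∎

### B.5 Hardness

*Proof of Theorem 2(b).* Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable [20]. Take such a formula with $m$ clauses and $k$ literal occurrences, where $k$ is large. Sample the random graph with $n=k^{11}$. We will cut the tree of Lemma 6 into wires and connect them with copies of Example 1.

**1. Cutting the tree.** Fix a rational $\zeta>0$ so small that $c_\sigma>c^*$ still holds with $(1-\zeta)c$ in place of $c$. Reserve the lowest $\lfloor\zeta n\rfloor$ vertices. The other vertices form an ancestral set, and we apply Lemma 6 to them to obtain $X$.

Put $s=n^{9/10}$. In the tree $\Gamma(X)$, choose at most $n/s$ vertices whose removal leaves components of size at most $s$. Delete from $X$ the at most $Ln/s$ members whose cones contain a chosen vertex.

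The bidirected graph on $X$ is connected and has degrees less than $L$. So the remainder has $O(n/s)$ components, each of size at most $s$, and it has $\Omega(n)$ vertices. It follows that $\Omega(n^{1/10})$ components $X_i$ have size $\Omega(s)$. Their trees $\Gamma(X_i)$ are disjoint.

Let $H_i$ be the set of hidden vertices of $\Gamma(X_i)$. Every member of $X_i$ has a parent in $H_i$, and each such parent has at most $L$ descendants in $X$. Thus $|H_i|=\Omega(s)$. Assign distinct indices $i$ to the occurrences $e$ and the clauses $j$ of the formula, and write $H_e$ and $H_j$ accordingly.

**2. Finding gadgets.** We seek disjoint copies of the following gadgets in the reserve. Each vertex must have exactly the listed parents in $D$, where a set $H_i$ stands for one parent in that set. Only $z$ is shifted.

| Gadget | Vertex | Status | Parents |
|---|---|---|---|
| Each variable | $g$ | hidden | none |
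| | $z$ | observed | $g$ |
| | $r_e$, for each positive occurrence $e$ | observed | $g,\ H_e$ |
| | $r_e$, for each negative occurrence $e$ | observed | $z,\ H_e$ |
| Each clause $j$ | $u_j$ | hidden | none |
| | $w_e$, for each occurrence $e$ in $j$ | observed | $u_j,\ H_e$ |
| | $v_j$ | observed | $u_j,\ H_j$, and $H_{j-1}$ if $j>1$ |
| Target | $u_0$ | hidden | none |
| | $T$ | observed | $u_0,\ H_m$ |

Each gadget has at most five vertices, and at most five parents in the sets $H_i$. Split the reserve into five consecutive, nearly equal blocks, and place successive gadget vertices in successive blocks. The first block supplies $\Omega(n)$ starting vertices, except with probability $e^{-\Omega(n)}$.

Suppose that we have $N$ disjoint partial copies, and that the next vertex needs $d$ parents in the sets $H_i$. A vertex of the next block extends a given copy with probability $\Omega(n^{-1-d/10})$. These events are disjoint for different copies and independent for different vertices. While fewer than half of the copies have been extended, each vertex thus extends a new one with probability $\Omega(Nn^{-1-d/10})$. Chernoff's bound yields $\Omega(Nn^{-d/10})$ extended copies.

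Each gadget therefore has $\Omega(\sqrt n)$ disjoint copies, except with probability $e^{-\Omega(\sqrt n)}$. There are $O(k)$ gadgets, so whp we can choose disjoint copies greedily.

Each assigned set $H_i$ is used exactly twice. Name the selected parents as follows: $h_e$ for $r_e$, $h_e'$ for $w_e$, $h_j$ for $v_j$, and $h_j'$ for $v_{j+1}$, or for $T$ when $j=m$.

**3. A degenerate Gaussian model.** All coefficients and noise variances are zero unless specified below.

*Wire $i$* is the path from $h_i$ to $h_i'$ in $\Gamma(X_i)$, possibly a single vertex. Its *sources* are its vertices with no incoming wire edge, and each receives an independent noise term. Give all wire edges coefficient $1$, except for one edge into each collider, which gets $-1$. From each hidden collider, choose a directed path in $\Gamma(X_i)$ to $X_i$, and give its edges coefficient $1$. Since $\Gamma(X_i)$ is a tree, these paths are disjoint and do not return to the wire.

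Each variable of $X_i$ is now zero or a difference of consecutive sources, and every such difference occurs up to sign. The ends $h_i,h_i'$ equal the first and last sources. So $h_i'-h_i$ is a signed sum of variables in $X_i$.

Give each $u_j$, $j\ge1$, an independent noise term, and set
$$r_e=h_e,\qquad w_e=u_j+h_e',\qquad v_j=u_j+h_{j-1}'-h_j,\qquad T=h_m',$$
with $h_0'=0$. The source equal to $T$ has variance $1$. All other noise terms introduced so far have variance $n^2$. Every observed variable depends only on noise terms in its own cone.

**4. Satisfiable formulas.** Fix a satisfying assignment. Let $S_0$ consist of $X$, all $w_e$, all $v_j$, and those $r_e$ whose literals are true. Every member of $S_0\cup\{T\}$ is clean, and $T$ has no child in $A_G(S_0)$. The other system variables in $A_G(S_0)$ are of two kinds.

- Observed members of $\mathbf{an}(X)\setminus X$. Their cones avoid the reserve, and they avoid $\operatorname{cone}(X)$ by Lemma 6.
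- Vertices $z$ of false variables. The cone $\{g,z\}$ avoids $\operatorname{cone}(S_0\cup\{T\})$, because no positive occurrence of that variable was selected.

Hence $\Delta(S_0)\subseteq S_0\cup\{T\}\subseteq W$. By (2) and the proof of Lemma 1, $A_G(S_0)\setminus\{T,C\}$ is separating.

For a true occurrence $e$ in clause $j$, we have $u_j=w_e-r_e-(h_e'-h_e)$. Also,
$$T=\sum_{j=1}^m\big(u_j-v_j+h_j'-h_j\big).$$
So $T$ is a signed sum of variables in $S_0$, and this separating set has error zero.

**5. Unsatisfiable formulas.** Let $S$ be any set that $m$-separates $T$ from $C$. Call an occurrence $e$ *live* if $r_e\in S\cap\Delta(S)$.

No variable has both a live positive occurrence $e$ and a live negative occurrence. The negative one would put $z$ in $A_G(S)$. The edge $z\leftrightarrow r_e$ would then put the shifted vertex $z$ in $\Delta(S)$, contrary to (2). So some assignment makes all live literals true. Since the formula is unsatisfiable, some clause $j$ has no live occurrence.

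Consider the following change of noise values:

- add $1$ to $u_j$;
- subtract $1$ from every source of wire $e$, for each $e$ in clause $j$;
- add $1$ to every source of the clause wires $j,\dots,m$.

Among observed variables, this changes only $T$, by $1$, and the $r_e$ with $e$ in clause $j$.

Now apply the change only inside $\operatorname{cone}(\Delta(S))$, and call the resulting vector $\xi$. Variables in $\Delta(S)$, including $T$, respond as before. Variables in $S\setminus\Delta(S)$ do not respond, since their cones avoid $\operatorname{cone}(\Delta(S))$. As clause $j$ has no live occurrence, $\xi$ fixes all of $S$ and increases $T$ by $1$.

Write the residual of any linear predictor from $S$ as $\sum_v b_v\epsilon_v$, where the $\epsilon_v$ are the noise terms. Then $\sum_vb_v\xi_v=1$. Since the model is Gaussian, Cauchy–Schwarz gives
$$\operatorname{err}(S)\ \ge\ \Big(\sum_{v:\,\xi_v\ne0}\frac1{\operatorname{Var}\epsilon_v}\Big)^{-1}\ \ge\ \frac1{1+1/n}. \tag{4}$$

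**6. Making the model faithful.** Give every remaining vertex of $D^+$, including $C$, noise variance $8^{-n}$. The proof of (4) is unchanged. Total effects are at most $2^n$ in absolute value. So now $\operatorname{Var}T=1+o(1)$, and the predictor of part 4 has error $o(1)$. The covariance matrix has smallest eigenvalue at least $2^{-O(n)}$.

Next, add to each noise variance and each edge coefficient of $D^+$ an independent uniform multiple of $2^{-n^3}$ in $(0,2^{-n^2}]$. Covariances change by at most $2^{O(n)-n^2}$. Hence all prediction errors change by a factor $1+o(1)$, uniformly.

Each $d$-connection corresponds to a minor of the covariance matrix that is a nonzero polynomial in the parameters [21, Theorem 3.2]. There are $2^{O(n)}$ such minors, each of degree $O(n^2)$. By the Schwartz–Zippel lemma, whp none vanishes, and the model is faithful. All parameters have polynomial bit length.

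**7. The reduction.** Reject if the construction fails. Otherwise run the hypothesized algorithm. Accept if its output $m$-separates $T$ from $C$ and has error at most $0.99\operatorname{Var}T$. The construction and both checks take polynomial time.

By part 5, an unsatisfiable formula is never accepted. For a satisfiable formula, whp the construction gives a faithful model with a separating set of error $o(1)$. The sampled graph has exactly the law of Assumption 1, so the algorithm succeeds on it with probability bounded away from zero. The formula is therefore accepted with probability bounded away from zero. Thus NP = RP. ∎
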